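# The Additive Constant in Undiscounted Continuous-time Value Function Approximation in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Without discounting, the Bellman equation determines a value function only up to an additive constant. Kernel-based continuous-time value function approximation removes this ambiguity by working in a Gaussian reproducing kernel Hilbert space, which contains no nonzero constant. However, this does not say which constant is returned from noisy data. In this paper, we determine it for the Gaussian process estimator. After $N$ observations with kernel width $\sigma$, the posterior variance is asymptotically the reciprocal volume of a ball of radius $\sigma(\log N/\log\log N)^{1/2}$. A polynomial value function is shifted so that its average over this ball vanishes to leading order, although all data lie in a fixed compact set. The law is the same for all exponentially stable Lipschitz dynamics, and it holds, with other radii, for a class of isotropic entire kernels. On the linear-quadratic regulator, the estimate therefore tends to $-\infty$ while its credible intervals shrink. For saturating costs, the error can reach $N^{1/2-o(1)}$.

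## 1 Introduction

Many reinforcement learning tasks for physical systems consist in reaching a goal at the least total cost, and are naturally undiscounted. Ohnishi, Yukawa, Johansson and Sugiyama [1] proposed to estimate a continuous-time value function (VF) in a reproducing kernel Hilbert space (RKHS) $\mathcal H_V$. They learn the immediate cost in the image of $\mathcal H_V$ under the Bellman differential operator $U$, and then apply $U^{-1}$. Their Gaussian process (GP) version, CTGP, also returns credible intervals, which they suggest might serve for safety verification.

In the undiscounted case, $U$ annihilates constants. It is nevertheless invertible on a Gaussian RKHS [1, Theorem 1], because that space contains no nonzero constant function [2, 3]. Constants are also excluded from an RKHS for a similar purpose in [4].

However, the observed costs are identical for a function and its shifts. Everything CTGP reports about the level of the VF must come from the kernel. We ask which level it reports, and with what confidence. To our knowledge, this question has not been studied.

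In this paper, we show that both answers are described by a single ball, whose radius depends only on the kernel and the sample size and tends to infinity. We also show that the error in the level can grow almost like $\sqrt N$. Table 1 locates these results.

**Table 1: Relations to existing results**

| | Observations | Conclusion |
|---|---|---|
| [1, 2, 3] | Exact, on an open set | The constant is identifiable |
| [5, 6] | Exact values or derivatives, mainly on a line | Behavior of location and scale estimates |
| **This work** | **Noisy, through $U$, in any dimension** | **Leading terms of the variance and the bias** |

## 2 Problem setting

Throughout, $B_r\subset\mathbb R^d$ is the ball of radius $r$ about the origin, $|B_r|$ is its volume, and $a_N\sim b_N$ means $a_N/b_N\to1$. We fix a policy $\phi$, with closed-loop dynamics
$$dx=h^\phi(x)\,dt+\eta^\phi(x)\,dw .$$
The first two assumptions are those of [1]. The third is a quantitative form of the stability condition used there for the undiscounted case.

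**Assumption 1.** The maps $h^\phi$ and $\eta^\phi$ are Lipschitz continuous.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact, and its interior is nonempty and invariant.

**Assumption 3.** We have $0\in\operatorname{int}(\mathcal X)$, $h^\phi(0)=0$ and $\eta^\phi(0)=0$. For some $C,\lambda>0$, we have $E_x|x(t)|\le Ce^{-\lambda t}$ for all $x\in\operatorname{int}(\mathcal X)$ and $t\ge0$.

The VF of an immediate cost $R^\phi$ is $V^\phi(x):=E_x\int_0^\infty R^\phi(x(t))\,dt$. Define
$$Uf:=-h^\phi\cdot\nabla f-\tfrac12\operatorname{tr}\big[\eta^\phi(\eta^\phi)^{\mathsf T}\nabla^2f\big].$$
For smooth $f$, Dynkin's formula reads
$$f(x)=E_xf(x(T))+E_x\int_0^TUf(x(t))\,dt. \tag{1}$$
Hence the VF of the cost $Uf$ is $f-f(0)$.

We observe $y_i=R^\phi(x_i)+\epsilon_i$ at points $x_1,\dots,x_N\in\mathcal X$. The errors are independent $\mathcal N(0,\mu_o^2)$ variables, with $\mu_o>0$.

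**Assumption 4.** There are $C,\vartheta>0$ and a probability measure $\nu$ on $\mathcal X$ such that
$$\Big|\frac1N\sum_{i=1}^NF(x_i)-\int F\,d\nu\Big|\le CN^{-\vartheta}\operatorname{Lip}(F)$$
for all Lipschitz $F$. Moreover, $\nu$ dominates a positive multiple of either

- (i) Lebesgue measure on $\mathcal X$, or
- (ii) the law of the state at an independent exponential time, when $x(0)$ is uniform on some ball in $\operatorname{int}(\mathcal X)$.

Independent samples from such a $\nu$ satisfy Assumption 4 almost surely, by Hoeffding's inequality on a fine partition. We condition on the points throughout.

**Assumption 5.** The kernel of $\mathcal H_V$ is
$$\kappa^V(x,x')=\int e^{i\xi\cdot(x-x')}\,d\varsigma(\xi),\qquad d\varsigma:=(2\pi)^{-d}S(\xi)\,d\xi .$$
Here $S\geq0$ is a nonincreasing function of $|\xi|$, with $S(\xi)\to1$ as $\xi\to0$. The moments $M_k:=(\int|\xi|^{2k}d\varsigma)^{1/2}$ are finite and satisfy $M_{k+1}/M_k=o(k)$.

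The Gaussian kernel $(2\pi\sigma^2)^{-d/2}e^{-|x-x'|^2/2\sigma^2}$ corresponds to $S=e^{-\sigma^2|\xi|^2/2}$. Other examples are finite convex combinations of Gaussian kernels, $S=e^{-|\xi|^q}$ with $q>1$, and the band-limited kernel $S=1_{B_W}$.

Elements of $\mathcal H_V$ extend to entire functions that vanish at infinity on $\mathbb R^d$ (Appendix A). By (1), $U$ is therefore injective on $\mathcal H_V$. As in [1], its image $\mathcal H_R$ is normed so that $U$ is an isometry.

Let $K(x,x')$ be obtained by applying $U$ to the second argument of $\kappa^V$, and let $\kappa$ be obtained by applying it to both. Put $G:=[\kappa(x_i,x_j)]$ and $K_x:=[K(x,x_i)]$. The CTGP mean and variance [1, (13)] are
$$\hat V_N(x):=K_x^{\mathsf T}(G+\mu_o^2I)^{-1}y,\qquad s_N^2(x):=\kappa^V(x,x)-K_x^{\mathsf T}(G+\mu_o^2I)^{-1}K_x .$$
We write $\bar V_N:=E\hat V_N$ for the average over the observation errors. The difference $\hat V_N(x)-\bar V_N(x)$ is centered Gaussian with variance at most $s_N^2(x)$.

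## 3 How the kernel selects the constant

Our analysis has three steps.

1. The data are asymptotically equivalent to exact knowledge of the derivatives of the VF at the origin, of orders $1$ to about $n_N$.
2. Given these derivatives, the posterior precision of the level is the reciprocal Christoffel function $\Lambda_{n_N}$ of $\varsigma$ at frequency zero.
3. After rescaling, the polynomial that attains this Christoffel function converges to the Fourier transform of the uniform distribution on a ball.

To define these quantities, let $\mathcal P_m$ be the polynomials of degree at most $m$, and let $\|\cdot\|_S$ be the norm of $L^2(\varsigma)$. Put
$$\varepsilon_k:=\frac{M_k}{k!},\qquad n_N:=\min\{k:\varepsilon_k\le N^{-1/2}\},\qquad \Lambda_m:=\max_{0\ne q\in\mathcal P_m}\frac{|q(0)|^2}{\|q\|_S^2}.$$
The *averaging radius* $r_N$ is defined by
$$|B_{r_N}|=\Lambda_{n_N}. \tag{2}$$
It does not involve the dynamics, the domain, the sample points or the noise level.

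## 4 Theoretical analyses

The following is our main result.

**Theorem 1.** *Under Assumptions 1–5, $r_N\to\infty$ and $r_N=o(\log N)$. The following statements hold uniformly in $x\in\mathcal X$.*

*(a) The posterior variance satisfies*
$$s_N^2(x)\sim\frac1{|B_{r_N}|}.$$
*The same is true of the minimax mean squared error, among all estimators, for estimating $U^{-1}(R)(x)$ over the unit ball of $\mathcal H_R$.*

*(b) Let $V^\phi=P+g$, where $P\in\mathcal P_p$, $g\in\mathcal H_V$ and $V^\phi(0)=0$, and let $R^\phi=UV^\phi$. Then*
$$\bar V_N(x)=V^\phi(x)-\frac1{|B_{r_N}|}\int_{B_{r_N}}V^\phi(z)\,dz+o(r_N^p), \tag{3}$$
*where $V^\phi$ is continued analytically outside $\mathcal X$.*

*(c) In the setting of (b),*
$$E\big[(\hat V_N(x)-\hat V_N(0)-V^\phi(x))^2\big]+E\big[|\nabla\hat V_N(x)-\nabla V^\phi(x)|^2\big]\le N^{-1+o(1)}.$$

*Proof.* See Appendices A–C. ∎

Thus the shape of the VF is learned at a nearly parametric rate. Its level is set by an average over a region that lies almost entirely outside the state space.

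**Proposition 1.** *For the Gaussian kernel and for $S=1_{B_W}$, respectively,*
$$r_N\sim\sigma\sqrt{\frac{\log N}{\log\log N}}\qquad\text{and}\qquad r_N\sim\frac{\log N}{2W\log\log N}.$$

*Proof.* See Appendix D. ∎

**Special case: linear-quadratic regulator.** Let $\dot x=\bar Ax$ with $\bar A$ Hurwitz, and let $R^\phi(x)=x^{\mathsf T}Qx$ with $Q$ positive definite. Then $V^\phi(x)=x^{\mathsf T}Hx$, where $\bar A^{\mathsf T}H+H\bar A+Q=0$. Take $\mathcal X=\{V^\phi\le1\}$.

The average of $V^\phi$ over $B_r$ is $r^2\operatorname{tr}H/(d+2)$. By the Borel–Cantelli lemma, $\hat V_N(x)-\bar V_N(x)=O(\sqrt{\log N})$ almost surely. With the Gaussian kernel we obtain, at every $x\in\mathcal X$ and almost surely,
$$\hat V_N(x)\sim-\frac{\sigma^2\operatorname{tr}H}{d+2}\,\frac{\log N}{\log\log N},\qquad s_N^2(x)\sim\frac1{|B_\sigma|}\Big(\frac{\log\log N}{\log N}\Big)^{d/2}.$$
A nonnegative VF is estimated, with increasing confidence, by numbers tending to $-\infty$. Changing the kernel within Assumption 5 does not help, since in every case
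$$s_N(x)^{4/d}\,\bar V_N(x)\longrightarrow-\frac{\operatorname{tr}H}{(d+2)|B_1|^{2/d}}.$$
For this example, [1] uses a quadratic kernel. Its RKHS consists of functions that vanish at the origin, so it is not affected.

**Saturating costs.** The error can be much larger if the VF is analytic but not entire. Consider $V_a(x):=\log(1+a|x|^2)$, with $a>0$. For $\dot x=-x$, this is the VF of the bounded cost $2a|x|^2/(1+a|x|^2)$.

**Theorem 2.** *Suppose that Assumptions 1–4 hold and the kernel is Gaussian.*

*(a) For every bounded cost, $\bar V_N(0)=o(\sqrt N)$.*

*(b) Let $\bar V_{N,a}$ correspond to the cost $UV_a$. For every compact interval $I\subset(0,\infty)$,*
$$\int_I\Big|\frac{\log|\bar V_{N,a}(0)|}{\log N}-\frac12\Big|\,da\longrightarrow0 .$$
*In particular, $\limsup_N\log|\bar V_{N,a}(0)|/\log N=1/2$ for almost every $a>0$.*

*Proof.* See Appendix E. ∎

## 5 Relations to existing works

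First, our results are consistent with the invertibility theorem of [1], and quantify it. The finite-sample theory of Mou [7] concerns discounted, uniformly elliptic problems, in which the discount fixes the constant.

Second, the closest earlier work is that of Dette and Zhigljavsky [5]. They relate the absence of constants and polynomials from an RKHS to the moment problem for its spectral measure, and to the variance of the best linear unbiased estimator of a location parameter. Step 2 of Section 3 uses this idea. Xu and Stein [6] study scale estimation for the Gaussian kernel from exact polynomial data on a line. The comparison of clustered points with derivative data also appears in [8]. We prove a two-sided comparison for noisy, scattered observations made through a possibly degenerate operator with Lipschitz coefficients. It is sharp enough to give leading constants and the bias formula (3).

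Third, truncation at a noise-dependent degree is a standard device in analytic extrapolation [9, 10]. Those works concern accurate recovery outside the sampling region. Here extrapolation occurs implicitly and determines the error inside that region.

Lastly, the limit in Lemma B.2 is an instance of universality for Christoffel–Darboux kernels [11, 12]. In the variable $|\xi|^2$ it is a hard-edge limit, and we do not claim it as new. We give a direct proof, which is short because $S$ is monotone.

## 6 Applications and practical implementation

**Anchored CTGP.** Since $V^\phi(0)=0$ is known, one should report $\hat V_N(x)-\hat V_N(0)$, together with the posterior variance of this difference. This is the familiar normalization of relative value iteration, and Theorem 1(c) gives its rate. The greedy policy update in [1] uses only $\nabla\hat V_N$, so it is insensitive to the constant. In contrast, a test comparing an unanchored upper credible bound with a cost budget is unreliable. For the regulator above, it eventually certifies every budget.

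**Kernels containing constants.** For a Matérn kernel smooth enough for $U$ to be defined, all polynomials belong to $\mathcal H_V$ on $\mathcal X$. Then $U$ is not injective, but (A.1) below bounds the bias for the regulator by $\|V^\phi\|_{\mathcal H_V}s_N(x)$. The divergence does not occur.

## 7 Conclusion and future work

We identified the constant selected by undiscounted CTGP and the confidence attached to it. Both are governed by a ball of slowly growing radius.

Several questions remain. First, Assumption 5 excludes analytic kernels that are not entire, such as the rational quadratic kernel. Second, we have not treated exact observations or attraction without a rate. Lastly, our results are asymptotic in $\log N$, and lower-order terms may matter at practical sample sizes.

## Appendix A: Tools to prove Theorem 1

Constants $c,C>0$ may change between lines. They do not depend on $N$, $m$, or the parameter $\delta$ below. Estimates are asserted for all sufficiently large $N$ and $m$. We write
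$$n:=n_N,\qquad \|\cdot\|:=\|\cdot\|_{\mathcal H_V},\qquad |f|_N^2:=\mu_o^{-2}\sum_{i=1}^N(Uf(x_i))^2 .$$

Fix $L\ge2$ with $\mathcal X\subset B_{L-1}$, and let $\|f\|_\infty$ be the supremum of $|f|$ over the *complex* ball $|z|\le L$. For entire $f$, Cauchy's estimates bound the supremum and the Lipschitz constant of $Uf$ on $\mathcal X$ by $C\|f\|_\infty$. In particular, $|f|_N\le C\sqrt N\|f\|_\infty$.

**GP identities.** These are standard; see [13]. Let $\mathsf Og:=[Ug(x_i)]$, so that $G=\mathsf O\mathsf O^*$. The posterior mean of a functional $\langle\cdot,e\rangle$ is $v^{\mathsf T}y$, where $v=(G+\mu_o^2I)^{-1}\mathsf Oe$. Its posterior variance is
$$\|e-\mathsf O^*v\|^2+\mu_o^2|v|^2=\sup_{0\ne g\in\mathcal H_V}\frac{\langle g,e\rangle^2}{\|g\|^2+|g|_N^2}. \tag{A.1}$$
Indeed, both sides equal $\langle e,(I+\mu_o^{-2}\mathsf O^*\mathsf O)^{-1}e\rangle$. On the left, the first term is the worst squared bias over the unit ball, and the second is the variance due to observation errors. For the cost $Uf$, the function $\bar V_N$ minimizes $\|g\|^2+|g-f|_N^2$ over $g\in\mathcal H_V$.

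**Taylor expansions.** The complexification of $\mathcal H_V$ consists of the functions $g(x)=\int e^{i\xi\cdot x}u(\xi)\,d\varsigma$ with $u\in L^2(\varsigma)$. The homogeneous Taylor part of degree $k$ satisfies
$$|g_k(z)|\le\varepsilon_k|z|^k\|u\|_S. \tag{A.2}$$
Since $\varepsilon_{k+1}/\varepsilon_k\to0$, the function $g$ is entire. It is thus determined by its restriction to $\mathcal X$, and $\|g\|=\|u\|_S$. It vanishes at infinity on $\mathbb R^d$ by the Riemann–Lebesgue lemma.

The inequalities $\varepsilon_n\le N^{-1/2}<\varepsilon_{n-1}$ give $n\to\infty$ and $n=o(\log N)$. Hence $C^n=N^{o(1)}$. For fixed $\delta\in(0,1/2)$, put $m_\pm:=\lfloor(1\pm\delta)n\rfloor$. Because $\varepsilon_{k+1}/\varepsilon_k\to0$, for every fixed $A$ we eventually have
$$\sqrt N\,\varepsilon_{m_+}\le e^{-An},\qquad \sqrt N\,\varepsilon_{m_-}\ge e^{An}. \tag{A.3}$$

For entire $f$, let $\Pi_mf$ be the element of $\mathcal H_V$ of least norm with the same derivatives as $f$ at the origin up to order $m$. Put $J_m(f):=\|\Pi_mf\|^2$. For $g$ as above, $q(-i\nabla)g(0)=\int qu\,d\varsigma$. Thus $\Pi_mf$ corresponds to the unique $u\in\mathcal P_m$ with the prescribed moments, and
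$$J_m(f)=\max_{0\ne q\in\mathcal P_m}\frac{|q(-i\nabla)f(0)|^2}{\|q\|_S^2},\qquad J_m(1)=\Lambda_m. \tag{A.4}$$

We also use that, for every fixed real ball $B'$,
$$\|q\|_\infty\le C^m\int_{B'}|q|,\qquad q\in\mathcal P_m. \tag{A.5}$$
To see this, expand $q$ in the orthonormal products of Legendre polynomials on a cube inside $B'$. There are at most $(m+1)^d$ terms, and each basis polynomial is bounded by $C^m$ on any fixed compact set.

**Lemma A.1.** *(a) If $g\in\mathcal H_V$ has Taylor polynomial $T_mg$, then $\|g-T_mg\|_\infty\le L^m\varepsilon_m\|g\|$.*

*(b) If $f$ is entire, then $J_m(f)^{1/2}\le C^m\varepsilon_m^{-1}\|f\|_\infty$.*

*Proof.* For (a), sum (A.2), using $L\varepsilon_{k+1}/\varepsilon_k\le1/2$ for $k\ge m$.

For (b), let $q=\sum q_\alpha\xi^\alpha\in\mathcal P_m$. By (A.5) and Cauchy's estimates, $|q_\alpha|^2\le C^m\int_{B_1}|q|^2$. Scaling gives
$$|q_\alpha|^2\int_{B_t}|\xi|^{2|\alpha|}d\xi\le C^m\int_{B_t}|q|^2d\xi\qquad(t>0).$$
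Since $S$ is radially nonincreasing, it is almost everywhere a mixture of the indicators $1_{B_t}$. Integrating over the mixture yields $|q_\alpha|M_{|\alpha|}\le C^m\|q\|_S$. Also, $|\partial^\alpha f(0)|\le C^m|\alpha|!\,\|f\|_\infty$. Insert these bounds in (A.4), and use $\min_{k\le m}\varepsilon_k=\varepsilon_m$. ∎

The next lemma uses stability and coverage to recover a function up to its constant.

**Lemma A.2.** *If $F=g-f$, with $g\in\mathcal H_V$ and $f\in\mathcal P_n$ real, then*
$$\|F-F(0)\|_\infty\le C^nN^{-1/2}\big(\|g\|+|F|_N\big).$$

*Proof.* We first find a ball $B'\subset\operatorname{int}(\mathcal X)$ such that, for all continuous $u$ and all $T>0$,
$$\int_0^T\!\!\int_{B'}E_x|u(x(t))|\,dx\,dt\le Ce^{CT}\|u\|_{L^2(\nu)}. \tag{A.6}$$
In case (ii) of Assumption 4, this follows because the exponential density is at least $ce^{-CT}$ on $[0,T]$.

In case (i), take any such ball, and mollify the coefficients. The resulting equation generates a flow of diffeomorphisms $\psi_t$ [14]. With $\eta_j$ denoting the columns of the diffusion coefficient, its Jacobian determinant $D_t$ satisfies
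$$d\log D_t=\Big(\operatorname{div}h-\tfrac12\sum_j\operatorname{tr}[(\nabla\eta_j)^2]\Big)dt+\sum_j\operatorname{div}\eta_j\,dw^j .$$
Hence $E[D_t^{-1}]\le e^{Ct}$, where $C$ depends only on the dimensions and the Lipschitz constants. For $u\in C_c(\mathbb R^d)$, Cauchy–Schwarz and a change of variables give
$$E\int_{B'}|u\circ\psi_t|\le\|u\|_{L^2(\mathbb R^d)}\Big(E\int_{B'}D_t^{-1}\Big)^{1/2}\le Ce^{Ct}\|u\|_{L^2(\mathbb R^d)}.$$
This bound survives removal of the mollification, since the solutions converge in mean square. Any $u\in C(\mathcal X)$ has extensions in $C_c(\mathbb R^d)$ with norms tending to $\|u\|_{L^2(\mathcal X)}$. Invariance now gives (A.6).

Next, let $P\in\mathcal P_n$ with $P(0)=0$. By (1), (A.5), (A.6) and Assumption 3,
$$C^{-n}\|P\|_\infty\le Ce^{-\lambda T}\|P\|_\infty+Ce^{CT}\|UP\|_{L^2(\nu)}.$$
Take $T$ to be a sufficiently large multiple of $n$, and absorb the first term on the right. Assumption 4, applied to $(UP)^2$, then gives
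$$\|P\|_\infty^2\le C^n\big(N^{-1}|P|_N^2+N^{-\vartheta}\|P\|_\infty^2\big).$$
Since $C^n=N^{o(1)}$, it follows that $\|P\|_\infty\le C^nN^{-1/2}|P|_N$.

Finally, take $P=T_nF-F(0)$. By Lemma A.1(a),
$$\|F-F(0)-P\|_\infty\le L^nN^{-1/2}\|g\|.$$
Thus $|P|_N\le|F|_N+C^n\|g\|$, and the claim follows. ∎

## Appendix B: The Christoffel function at frequency zero

Let $k_m$ minimize $\|q\|_S$ over $q\in\mathcal P_m$ with $q(0)=1$. By uniqueness, it is real and radial. It satisfies
$$\|k_m\|_S^2=\Lambda_m^{-1},\qquad q(0)=\Lambda_m\int qk_m\,d\varsigma\quad(q\in\mathcal P_m). \tag{B.1}$$
Define $\rho_m$ by $|B_{\rho_m}|=\Lambda_m$, so that $r_N=\rho_n$.

**Lemma B.1.** *We have $\Lambda_m\uparrow\infty$. For even $m\ge2$,*
$$\Lambda_{m+1}=\Lambda_m\le(1+d/m)^2\Lambda_{m-2}.$$
*Consequently, $\rho_m=O(m)$ and $\Lambda_{m_+}\le(1+C\delta)\Lambda_{m_-}$.*

*Proof.* If $\Lambda_m$ were bounded, a weak limit of $\Pi_m1$ would be an element of $\mathcal H_V$ with the Taylor series of $1$. This is impossible, since such elements are entire and vanish at infinity. The equality $\Lambda_{m+1}=\Lambda_m$ holds because radial polynomials have even degree.

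Let $\mathsf E:=\xi\cdot\nabla$. For real polynomials, define
$$\mathcal B(q,q'):=\int\operatorname{div}(\xi qq')\,d\varsigma=\langle\mathsf Eq,q'\rangle_S+\langle q,\mathsf Eq'\rangle_S+d\langle q,q'\rangle_S .$$
This form is positive semidefinite. For $S=1_{B_t}$, this follows from the divergence theorem, and the general case is a mixture.

Let $e_m$ be the radial orthonormal polynomial of degree $m$, so that $e_m(0)^2=\Lambda_m-\Lambda_{m-2}$. Put $Z:=\Lambda_mk_m$. For radial $q\in\mathcal P_m$, we have $\langle\mathsf Eq,Z\rangle_S=(\mathsf Eq)(0)=0$. Also $\langle\mathsf Eq,e_m\rangle_S=m\langle q,e_m\rangle_S$, because $\mathsf Eq-mq$ has degree less than $m$. Therefore
$$\mathcal B(Z,Z)=d\Lambda_m,\qquad\mathcal B(e_m,e_m)=2m+d,\qquad\mathcal B(e_m,Z)=(m+d)e_m(0).$$
Cauchy–Schwarz gives $(m+d)^2(\Lambda_m-\Lambda_{m-2})\le d(2m+d)\Lambda_m$, which is the stated inequality. Multiplying it over consecutive even degrees gives the consequences. ∎

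**Lemma B.2.** *Locally uniformly in $\xi\in\mathbb C^d$,*
$$k_m(\xi/\rho_m)\longrightarrow\frac1{|B_1|}\int_{B_1}e^{i\xi\cdot x}\,dx .$$

*Proof.* **Step 1: compactness.** By (B.1), $k_m$ is an orthogonal polynomial in $t=|\xi|^2$ for the measure $t\,d\varsigma$. Hence
$$k_m(\xi)=\prod_{j=1}^{\lfloor m/2\rfloor}(1-|\xi|^2/t_j),\qquad0<t_1<t_2<\cdots .$$
Put $\tau_m^2:=\sum_jt_j^{-1}$. On $B_{1/(2\tau_m)}$ we have $k_m\ge3/4$, so $\Lambda_m^{-1}\ge\frac9{16}\varsigma(B_{1/(2\tau_m)})$. It follows that $\tau_m\to\infty$ and that $\gamma_m:=\Lambda_m/\tau_m^d$ is bounded above. Define
$$S_m(\xi):=S(\xi/\tau_m),\quad\Phi_m(\xi):=k_m(\xi/\tau_m),\quad b_m:=\tau_m^2t_1\ge1,\quad\Psi_m:=\frac{\Phi_m}{1-|\xi|^2/b_m}.$$

For $|\xi|^2\le b_m$, we have $0\le\Phi_m\le e^{-|\xi|^2}$ and $0\le\Psi_m\le1$. For $|\xi|^2>b_m$, we have $-|\xi|^2\Phi_m\Psi_m/b_m\ge\Phi_m^2$. Moreover, (B.1) gives $\int|\xi|^2\Psi_m\Phi_mS_m=0$. Therefore
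$$\int_{|\xi|^2>b_m}\Phi_m^2S_m\le\frac1{b_m}\int|\xi|^2e^{-|\xi|^2}d\xi. \tag{B.2}$$
Thus $(2\pi)^d/\gamma_m=\int\Phi_m^2S_m$ is bounded as well.

Both $|\Phi_m(z)|$ and $|\Psi_m(z)|$ are at most $e^{|z|^2}$ on $\mathbb C^d$. From any subsequence we can therefore extract one along which $\Phi_m\to\Phi$ and $\Psi_m\to\Psi$ locally uniformly, $\gamma_m\to\gamma\in(0,\infty)$, and $b_m\to b\in[1,\infty]$. Then $\Phi=(1-|\xi|^2/b)\Psi$. Since $S_m\to1$ locally uniformly, $\Phi_m\sqrt{S_m}\to\Phi$ weakly in $L^2(\mathbb R^d)$.

**Step 2: the limit space.** Let $\mathcal K$ be the closed subspace of all strong $L^2$ limits of $q_m\sqrt{S_m}$, with $q_m\in\mathcal P_m$, along this subsequence.

We have $\Psi\in\mathcal K$. If $b<\infty$, then $|\Psi_m|\le C|\Phi_m|/|\xi|^2$ for large $|\xi|$, so $\Psi_m\sqrt{S_m}$ converges strongly. If $b=\infty$, then $\Psi=\Phi$, and $\Phi_m\sqrt{S_m}$ converges strongly by (B.2) and the Gaussian bound.

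Suppose that $q_m\sqrt{S_m}\to f$ strongly. Fix $\theta\in(0,1)$ and $\zeta\in\mathbb R^d$. The ratio $S_m(\xi)/S_m(\theta\xi+\zeta)$, with $0/0:=0$, tends to $1$ locally uniformly. By monotonicity, it is at most $1$ for $|\xi|\ge|\zeta|/(1-\theta)$. Hence
$$q_m(\theta\,\cdot+\zeta)\sqrt{S_m}\longrightarrow f(\theta\,\cdot+\zeta)\quad\text{strongly}. \tag{B.3}$$
Letting $\theta\uparrow1$ shows that $\mathcal K$ is translation invariant.

By Wiener's theorem, a closed translation-invariant subspace of $L^2(\mathbb R^d)$ has the form $\{\hat u:u\in L^2(\Omega)\}$ for a measurable set $\Omega$. Here $\hat u(\xi)=\int ue^{-i\xi\cdot x}dx$. Up to null sets, our $\Omega$ is rotation invariant, and (B.3) gives $\theta\Omega\subset\Omega$. Thus $\Omega=B_R$ for some $R\in[0,\infty]$.

**Step 3: identification.** By (B.1),
$$q_m(\zeta)=\gamma_m(2\pi)^{-d}\int q_m(\theta\xi+\zeta)\Phi_m(\xi)S_m(\xi)\,d\xi .$$
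The right side converges for every $\zeta$, by (B.3) and weak convergence. The left side converges to $f$ in $L^2_{\rm loc}$. Passing to the limit and then letting $\theta\uparrow1$, we obtain $f=\gamma(2\pi)^{-d}f*\Phi$ for all $f\in\mathcal K$.

Define $\chi\in L^2$ by $\hat\chi=\gamma\Phi$. Then $\chi u=u$ for all $u\in L^2(B_R)$. So $\chi=1$ on $B_R$, and $R<\infty$. On the other hand, $\Psi=\hat u_0$ for some $u_0\in L^2(B_R)$. The distribution $\chi=\gamma(u_0+\Delta u_0/b)$ therefore vanishes outside $\overline{B_R}$.

Hence $\chi=1_{B_R}$. Since $\Phi(0)=1$, we get $\gamma=|B_R|$, and so $\rho_m/\tau_m\to R>0$. This proves the assertion along the subsequence. The limit does not depend on the subsequence, so the whole sequence converges. ∎

**Lemma B.3.** *For fixed $p$ and all $f\in\mathcal P_p$, we have $J_m(f)\le C\rho_m^{d+2p}[f]^2$, where $[f]$ is the Euclidean norm of the coefficients of $f$.*

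*Proof.* Choose $a>0$ with $S\ge1/2$ on $\overline{B_{2a}}$. For $|\zeta|\le a$, we have $S(\xi)\le2S(\xi/2+\zeta)$ for all $\xi$. Applying the definition of $\Lambda_m$ to $q(\cdot/2+\zeta)$ gives
$$|q(\zeta)|^2\le2^{d+1}\Lambda_m\|q\|_S^2\qquad(q\in\mathcal P_m).$$
For small $c$, the ball $B_{c/\rho_m}$ thus carries at most half of $\|q\|_S^2$. Consequently, for fixed $l$,
$$\|q\|_S\le C\rho_m^l\,\big\||\xi|^lq\big\|_S. \tag{B.4}$$

Let $Q\in\mathcal P_m$ be radial. We claim that, for fixed $j$, its coefficient of $|\xi|^{2j}$ is at most $C\rho_m^{2j+d/2}\|Q\|_S$ in modulus. For $j=0$, this is the definition of $\Lambda_m$. In general, write $Q=Q(0)k_m+|\xi|^2Q_1$. The two terms are orthogonal by (B.1), so (B.4) gives $\|Q_1\|_S\le C\rho_m^2\|Q\|_S$. The coefficient of $|\xi|^{2j}$ in $k_m$ is $O(\rho_m^{2j})$ by Lemma B.2. The claim follows by induction.

Expand a general $q\in\mathcal P_m$ as $\sum_YYQ_Y$. Here the $Y$ are homogeneous harmonic polynomials, orthonormal for the uniform probability on the sphere, and the $Q_Y$ are radial. If $Y$ has degree $l$, orthogonality gives $\||\xi|^lQ_Y\|_S\le\|q\|_S$. By (B.4) and the claim, the coefficient of $Y|\xi|^{2j}$ is $O(\rho_m^{l+2j+d/2}\|q\|_S)$. Only the terms with $l+2j\le p$ enter (A.4), which proves the lemma. ∎

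## Appendix C: Proof of Theorem 1

The assertions about $r_N$ follow from Lemma B.1, since $n\to\infty$ and $n=o(\log N)$. On real polynomials, define the quadratic form
$$\mathcal E_N(f):=\min\big\{\|g\|^2+|g-f|_N^2:\ g\in\mathcal H_V,\ g(0)=f(0)\big\}.$$
We write $\mathcal E_N(\cdot,\cdot)$ and $J_m(\cdot,\cdot)$ for the associated bilinear forms. The next lemma makes step 1 of Section 3 precise.

**Lemma C.1.** *Fix $p$ and $\delta$. For all large $N$ and all real $f\in\mathcal P_p$,*
$$J_{m_-}(f)-[f]^2\le\mathcal E_N(f)\le J_{m_+}(f)+[f]^2 .$$

*Proof.* We may assume $[f]=1$. By Lemmas B.1 and B.3, $J_{m_+}(f)\le Cn^{d+2p}$.

For the upper bound, take $g=\Pi_{m_+}f$. Then $T_{m_+}g=f$, so Lemma A.1(a) and (A.3) give
$$\|g-f\|_\infty\le e^{-n}N^{-1/2},\qquad|g-f|_N\le Ce^{-n}. \tag{C.1}$$

For the lower bound, let $g$ attain $\mathcal E_N(f)$. By the upper bound, $\|g\|$ and $|g-f|_N$ are $O(n^{d/2+p})$. Since $g(0)=f(0)$, Lemma A.2 gives $\|g-f\|_\infty\le C^nN^{-1/2}$. Lemma A.1(b) and (A.3) then give $J_{m_-}(g-f)^{1/2}\le e^{-n}$. Therefore
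$$J_{m_-}(f)^{1/2}\le\|g\|+e^{-n}\le\mathcal E_N(f)^{1/2}+e^{-n}.$$
Squaring proves the claim. ∎

**Proof of (c).** Apply (A.1) to the functionals $g\mapsto g(x)-g(0)$ and $g\mapsto\partial_jg(x)$. By Lemma A.2 with $f=0$ and Cauchy's estimates, their posterior variances are at most $N^{-1+o(1)}$. This bounds the contribution of the observation errors.

For the bias, recall that $V^\phi=P+g$. In the minimization defining $\bar V_N$, use as a competitor the sum of $g$ and the minimizer for $\mathcal E_N(P)$. This shows that $\|\bar V_N\|$ and $|\bar V_N-V^\phi|_N$ are $O(n^{d/2+p})$. Lemma A.2 gives
$$\|\bar V_N-\bar V_N(0)-V^\phi\|_\infty\le N^{-1/2+o(1)}. \tag{C.2}$$
Cauchy's estimates give the same bound for the gradient on $\mathcal X$.

**Proof of (a).** Since $U1=0$, we have $|g-1|_N=|g|_N$. Thus (A.1) gives $s_N^2(0)=1/\mathcal E_N(1)$. By Lemma C.1,
$$\Lambda_{m_-}-1\le\mathcal E_N(1)\le\Lambda_{m_+}+1 .$$
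As $\delta$ is arbitrary, Lemma B.1 yields $\mathcal E_N(1)\sim\Lambda_n=|B_{r_N}|$. The triangle inequality for posterior standard deviations and the proof of (c) give $|s_N(x)-s_N(0)|\le N^{-1/2+o(1)}$. This is $o(s_N(0))$, because $r_N=o(\log N)$.

By (A.1), the risk of CTGP over the unit ball is at most $s_N^2(x)$. Conversely, let $g_*:=\Pi_{m_+}1/\sqrt{\Lambda_{m_+}}$, which has norm one. By (C.1), $|g_*|_N\to0$ and $g_*(x)^2\sim1/\Lambda_{m_+}$ uniformly on $\mathcal X$.

Let $\pi_\pm$ be the densities of the data for the costs $\pm Ug_*$. Since $|g_*|_N\to0$, we have $\int\min(\pi_+,\pi_-)\to1$. For any estimator $\tilde V$,
$$\frac12\sum_\pm\int(\tilde V\mp g_*(x))^2\,\pi_\pm\ge g_*(x)^2\int\min(\pi_+,\pi_-).$$
Letting $N\to\infty$ and then $\delta\downarrow0$ proves the minimax assertion.

**Proof of (b).** The estimator is linear, so we treat $g$ and $P$ separately. The bias due to $g$ is at most $\|g\|s_N(x)\to0$. The average of $g$ over $B_{r_N}$ also tends to zero, since $g$ vanishes at infinity.

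For the cost $UP$, the error $c_N:=\bar V_N(0)-P(0)$ minimizes $c\mapsto\mathcal E_N(P+c)$. Hence
$$c_N=-\mathcal E_N(P,1)/\mathcal E_N(1). \tag{C.3}$$
By Lemma C.1, the form $\mathcal D:=\mathcal E_N-J_{m_-}+[\cdot]^2$ is positive semidefinite on $\mathcal P_p$. Together with Lemmas B.1 and B.3, the same lemma gives
$$\mathcal D(1)\le C\delta r_N^d+2,\qquad\mathcal D(P)\le Cr_N^{d+2p}.$$
Cauchy–Schwarz for $\mathcal D$ yields, for large $N$,
$$|\mathcal E_N(P,1)-J_{m_-}(P,1)|\le C\sqrt\delta\,r_N^{d+p}. \tag{C.4}$$

By (B.1), $\Pi_m1$ corresponds to $u=\Lambda_mk_m$. Thus $J_m(P,1)=\Lambda_m\,k_m(-i\nabla)P(0)$. For a monomial, Lemma B.2 gives
$$k_m(-i\nabla)x^\alpha\big|_{x=0}=(-i\partial)^\alpha k_m(0)=\frac1{|B_{\rho_m}|}\int_{B_{\rho_m}}x^\alpha dx+o(\rho_m^{|\alpha|}).$$
Since $\rho_{m_-}=(1+O(\delta))r_N$, equations (C.3) and (C.4) imply
$$\limsup_{N\to\infty}\;r_N^{-p}\Big|c_N+\frac1{|B_{r_N}|}\int_{B_{r_N}}P\Big|\le C\sqrt\delta .$$
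Letting $\delta\downarrow0$ proves (3) at the origin. By (C.2), it holds uniformly on $\mathcal X$. ∎

## Appendix D: Proof of Proposition 1

For the Gaussian kernel, the radial orthogonal polynomials are the Laguerre polynomials $L_j^{(d/2-1)}(\sigma^2|\xi|^2/2)$. Writing $(a)_j$ for the rising factorial, we obtain
$$\Lambda_{2j}=(2\pi\sigma^2)^{d/2}\sum_{l=0}^j\frac{(d/2)_l}{l!}=(2\pi\sigma^2)^{d/2}\frac{(d/2+1)_j}{j!}\sim|B_{\sigma\sqrt{2j}}| .$$
Also $\log\varepsilon_k\sim-\frac12k\log k$, so $n_N\sim\log N/\log\log N$.

For $S=1_{B_W}$, the form $\mathcal B$ has rank one on radial polynomials, so the inequality in Lemma B.1 is an equality. Therefore
$$\Lambda_{2j}=\frac{(2\pi)^d}{|B_W|}\Big(\frac{(d/2+1)_j}{j!}\Big)^2\sim|B_{2j/W}| .$$
Here $\log\varepsilon_k\sim-k\log k$, so $n_N\sim\log N/(2\log\log N)$. Both assertions follow from (2). ∎

## Appendix E: Proof of Theorem 2

**Proof of (a).** Let $v$ be the weight vector for evaluation at the origin. By (A.1), $\mu_o|v|\le s_N(0)\to0$. Hence
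$$|\bar V_N(0)|\le|v|\sqrt N\sup_{\mathcal X}|R^\phi|=o(\sqrt N).$$

**Proof of (b).** Put $\ell_N(f):=\sum_iv_iUf(x_i)$, so that $\bar V_{N,a}(0)=\ell_N(V_a)$. We first find a radial monomial on which $\ell_N$ is large.

Let $g:=\Pi_{m_-}1$. By (A.1), Theorem 1(a) and Appendix D,
$$\ell_N(g)\ge1-s_N(0)\sqrt{\Lambda_{m_-}}\longrightarrow1-(1-\delta)^{d/4}>0 .$$
The function $g$ is radial, and (A.2) gives
$$g(x)=1+\sum_{2j>m_-}b_j|x|^{2j},\qquad|b_j|\le\sqrt{\Lambda_{m_-}}\,\varepsilon_{m_-}=N^{-(1-\delta)/2+o(1)}.$$
We have $\ell_N(1)=0$. By Lemma A.1(a) and (A.3), the terms with $j>n$ contribute $o(1)$ to $\ell_N(g)$. Thus some $1\le j\le n$ satisfies
$$|\ell_N(|x|^{2j})|\ge N^{(1-\delta)/2-o(1)}. \tag{E.1}$$

The function $a\mapsto\ell_N(V_a)$ is holomorphic on $\mathbb C\setminus(-\infty,-L^{-2}]$. Its $j$th Taylor coefficient at zero is $(-1)^{j+1}\ell_N(|x|^{2j})/j$. Let $a_0:=1/(2L^2)$. Cauchy's inequality, (E.1) and $a_0^n=N^{-o(1)}$ give
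$$\max_{|a|=a_0}|\ell_N(V_a)|\ge N^{(1-\delta)/2-o(1)}. \tag{E.2}$$

Choose a bounded domain $D$ that contains $I$ and the disc $|a|\le a_0$, and whose closure lies in the slit plane. The costs $UV_a$ are uniformly bounded on $\mathcal X$ for $a\in D$. By the argument for (a), the superharmonic function
$$u_N(a):=\frac12-\frac{\log|\ell_N(V_a)|}{\log N}$$
is nonnegative on $D$ for large $N$. Since $\delta$ is arbitrary, (E.2) gives $\min_{|a|=a_0}u_N\to0$.

It remains to show that every nonnegative superharmonic function $u$ on $D$ satisfies
$$\int_Iu(a)\,da\le Cu(a')\qquad(|a'|=a_0). \tag{E.3}$$
By the Riesz decomposition [15], $u$ is a nonnegative harmonic function plus an integral of Green functions $G_D(\cdot,z)$ against a positive measure. Harnack's inequality proves (E.3) for the harmonic part.

Fix a subdomain $D'$, relatively compact in $D$, that contains $I$ and the disc. For $z\notin D'$, Harnack's inequality on $D'$ proves (E.3) for $G_D(\cdot,z)$. For $z\in D'$, the integral $\int_IG_D(a,z)\,da$ is uniformly bounded, because the singularity is logarithmic, while $G_D(a',z)$ is bounded away from zero. Integrating in $z$ proves (E.3).

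Therefore $\int_Iu_N\,da\to0$. A subsequence converges almost everywhere on $I$. Together with (a), this gives the last assertion. ∎
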